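# Horizon-Free Multiple Granularity Control of Metric Cloudlet Networks, with Tight Bounds for Comparable Hardware

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge operator decides online which of $n$ cloudlets to power, how many servers to run in each, and where to send the workload. It pays for delay, for time-varying prices, and for switching at both granularities. We show that, when delays form a metric, the competitive ratio can be bounded using a single price parameter: a known bound $\rho\ge1$ on the price of all servers of a cloudlet relative to the price of the cloudlet itself. We give a randomized integral algorithm that never violates a capacity and is $O(\log n\cdot\log(2+\log\Delta+\rho/\log n))$-competitive against an oblivious adversary. Here $\Delta$ measures how much per-server hardware differs across cloudlets. The bound has no other dependence on the horizon, capacities, prices, workloads, or access points. For bounded $\Delta$ and polynomially bounded $\rho$ we prove a matching lower bound, so the optimal ratio is $\Theta(\log n\cdot\log(2+\rho/\log n))$. Our results concern competitive ratios, not running time.**

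## I. Introduction

A small data center spends much of its energy on cooling and other equipment that stays on when its servers are idle. Jiao, Pu, Wang, Lin, and Li [1] therefore proposed switching whole cloudlets as well as their servers, jointly with distributing the workload. Their algorithm solves a regularized relaxation and rounds it afresh in each slot. Its guarantee grows with the total capacity and with the ratios of switching costs to prices, and it diverges as a cloudlet price approaches zero. This leaves open how well such a network can be controlled, and what the second granularity costs.

We answer both questions for metric delays and comparable hardware. Suppose that running all servers of a cloudlet costs at most $\rho$ times as much as running the cloudlet itself. For energy prices, this says that the Power Usage Effectiveness (PUE) at full load is at least $1+1/\rho$. Let $\Delta$ bound the factor by which per-server hardware parameters differ across cloudlets. Given $\rho$, our algorithm has competitive ratio

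$$O\big(\log n\cdot\log(2+\log\Delta+\rho/\log n)\big)$$

against an oblivious adversary. For $\Delta=O(1)$ and $\rho\le n^{O(1)}$, no randomized algorithm does better by more than a constant factor.

For such hardware, the second granularity is thus asymptotically free as long as the PUE is at least $1+1/\log n$: the optimal ratio is $\Theta(\log n)$. This covers the cloudlet PUEs of 1.4 to 2.1 reported in [1]. The ratio grows as the PUE approaches 1, reaching $\Theta(\log^2n)$ at PUE $1+1/n$. For polynomially bounded $\Delta$ and $\rho$, our bounds differ by at most a factor $O(\log\log n)$. The metric assumption cannot be dropped. We also obtain a near-logarithmic ratio for any number of granularities, when $\rho$ is constant and the hardware data are polynomially bounded integers.

The main technical contribution is an online rounding scheme. It respects hard capacities with certainty and increases the delay bound of the relaxation by at most a factor of two. Its loss in switching cost depends on neither $n$ nor the horizon.

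## II. Models and Problem Formulation

### A. System Models

We use the model of [1], with metric delays. Throughout, $\log$ has base 2.

**Cloudlets and Delay.** There is a set $\mathcal I$ of $n$ cloudlets and a set $\mathcal J$ of access points. Cloudlet $i$ has $C_i\ge1$ servers, each processing $a_i>0$ units of workload per slot ($a_i$ is $1/R_i$ in [1]). The delays $d_{ij}$ are distances in a metric on $\mathcal I\cup\mathcal J$. Zero distances are allowed.

**Workload and Costs.** Switching on a server or a cloudlet costs $c_i^s>0$ or $c_i^b>0$, respectively. At slot $t$ the algorithm learns the workloads $\lambda_{jt}\ge0$ and the prices $p^s_{it},p^b_{it}\ge0$, and then decides. The total workload never exceeds $\sum_i a_iC_i$. Initially everything is off.

**Parameters.** The algorithm knows a number $\rho\ge1$ such that

$$C_i\,p^s_{it}\le\rho\,p^b_{it}\qquad\forall i,\forall t.\tag{1}$$

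Let $\Delta\ge1$ be the largest factor by which two cloudlets differ in $a_i$, in $c_i^s$, or in $c_i^b/C_i$. The numbers $C_i$ are unrestricted.

### B. Problem Formulation

The variables are the workload distribution $x$, the server counts $y$, and the cloudlet states $z$:

$$\begin{aligned}
\min\quad&\textstyle\sum_{t,i,j}d_{ij}x_{ijt}+\sum_{t,i}\big(p^s_{it}y_{it}+p^b_{it}z_{it}\big)\\
&\textstyle+\sum_{t,i}\big(c_i^s(y_{it}-y_{i,t-1})^++c_i^b(z_{it}-z_{i,t-1})^+\big)\\
\text{s.t.}\quad&\textstyle\sum_ix_{ijt}\ge\lambda_{jt},\qquad\sum_jx_{ijt}\le a_iy_{it},\qquad y_{it}\le C_iz_{it},\\
&x_{ijt}\ge0,\qquad y_{it}\in\mathbb Z_{\ge0},\qquad z_{it}\in\{0,1\}.
\end{aligned}$$

An algorithm is $\alpha$-competitive if, on every input fixed in advance, its expected cost is at most $\alpha$ times the optimum plus a constant independent of the input sequence. Our upper bounds need no additive constant, and our lower bound allows one.

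Fix any feasible offline solution $(x^*,y^*,z^*)$. Write $\mathsf D^*$, $\mathsf O^*$, and $\mathsf S^*$ for its delay, operational, and switching costs.

## III. Algorithm Design

### A. Challenges and Idea

**Algorithmic Challenges.** Rounding with fixed random thresholds preserves the switching cost but sometimes provides too little capacity. Over an unbounded horizon these failures must be repaired, and the repairs must be charged to the movement of the fractional solution. The difficulty is that cheap movement can trigger expensive repairs. With two granularities, the fractional solution can rearrange cheap servers in exponentially many ways without moving any cloudlet variable. A repair must not then switch on a new cloudlet.

**Algorithmic Idea.** A tree embedding turns delay into penalties for missing capacity in intervals of cloudlets. We strengthen these penalties by knapsack-cover inequalities [3] and apply regularization [2]. The embedding loses $O(\log n)$ only on offline delay, and regularization loses $O(\log n)$ only on offline switching, so the two losses add.

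To round, we make quasi-uniform sampling [5], [6] dynamic. Each repair is triggered only by objects at least as expensive as the repair, up to a constant factor. When servers are cheap relative to their cloudlet, we repair inside an independently sampled set of cloudlets that are already on. The parameter $\rho$ enters only through the price of these rare repairs.

### B. Proposed Algorithms

The algorithm has a parameter $\Lambda\ge1$. The main bound uses $\Lambda=\log 2n$.

**Tree.** By [4], every $n$-point metric $d$ admits a random ultrametric $d'\ge d$ with $\mathsf E\,d'(i,i')\le O(\log2n)\,d(i,i')$ for all pairs. Draw $d'$ on $\mathcal I$. Represent it by a rooted tree whose leaves are the cloudlets. Leaves have height 0, and $d'(i,i')$ is the height of the lowest common ancestor.

Identify each node $v$ with its set of leaves, and order the cloudlets so that every node is an interval. For a non-root node $v$, let $\eta_v$ be the height of its parent minus its own height. Sums involving $\eta_v$ exclude the root.

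Move the workload of each access point to its nearest cloudlet, and let $\lambda_{vt}$ be the resulting workload in $v$. The *deficit* of $v$ is $(\lambda_{vt}-\sum_{i\in v}a_iy_{it})^+$.

**Levels.** At level $-1$ a cloudlet is off, and at level 0 it is on with no server. Put $m_{i,-1}=m_{i0}=0$. Levels $l\ge1$ run $m_{il}$ servers, where $1=m_{i1}<m_{i2}<\cdots$ ends at $C_i$ and $m_{i,l-1}=\lceil m_{il}/2\rceil$ for $l\ge2$. Thus

$$m_{il}\le2m_{i,l-1}\quad(l\ge2),\qquad m_{il}-m_{i,l-1}\ge m_{il}/3\quad(l\ge1).\tag{2}$$

Level $l$ has capacity $A_{il}=a_im_{il}$. The step up to level $l$ has weight $w_{i0}=c_i^b$ for $l=0$, and $w_{il}=c_i^s(m_{il}-m_{i,l-1})$ for $l\ge1$. Its price $\pi_{ilt}$ is defined in the same way from $p^b_{it}$ and $p^s_{it}$.

**Regularized Problem.** Let $\mathcal K=\{u:u_{i0}\ge u_{i1}\ge\dots\ge0\ \forall i\}$. For $u\in\mathcal K$ with $u\le\mathbf 1$, we read $u_{il}$ as $\Pr[X_i\ge l]$ for a random level $X_i$.

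Consider a node $v$ and levels $b=(b_i)_{i\in v}$ with $r=r^{vb}:=\lambda_{vt}-\sum_{i\in v}A_{ib_i}>0$. For $i\in v$ and $l>b_i$, put

$$g^{vb}_{il}=\min\{r,A_{il}-A_{ib_i}\}-\min\{r,A_{i,l-1}-A_{ib_i}\}.$$

All other coordinates of $g^{vb}$ are zero. For $u\le\mathbf1$ in $\mathcal K$,

$$\langle g^{vb},u\rangle=\sum_{i\in v}\mathsf E\min\{r,(A_{iX_i}-A_{ib_i})^+\},\qquad\langle g^{vb},\mathbf1\rangle\le nr.\tag{3}$$

Let $\delta=1/n$ and $u_0=0$, and let $e$ range over the steps $(i,l)$. At slot $t$, let $(u_t,\theta_t)$ solve

$$\begin{aligned}
\min\quad&\Lambda\langle\pi_t,u\rangle+\sum_v\eta_v\theta_v+\sum_ew_e\Big((u_e+\delta)\ln\frac{u_e+\delta}{u_{e,t-1}+\delta}-u_e\Big)\\
\text{s.t.}\quad&\theta_v+\langle g^{vb},u\rangle\ge r^{vb}\quad\forall v,b\text{ with }r^{vb}>0,\\
&u\in\mathcal K,\qquad\theta\ge0,\qquad\theta_{\rm root}=0.
\end{aligned}\tag{4}$$

Lemmas 2 and 3 show that (4) is feasible and that $u_t\le\mathbf1$.

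**Rounding Parameters.** Put $K=\lceil2\log\Delta\rceil+4$ and $k_s=\kappa(2\cdot4^s-3^s)$ for $s\ge0$. Here $\kappa$ is the least positive integer for which

$$\varepsilon:=\sum_{s\ge1}4^sk_s\exp(-\kappa s/64)\le\frac1{K^3(1+\rho/\Lambda)}.\tag{5}$$

Since $k_s\le2\kappa4^s$, we have $\kappa=O(\log(2+\log\Delta+\rho/\Lambda))$. Set

$$\bar s=\lceil\log_42n\rceil,\qquad k=k_{\bar s},\qquad M=192k,\qquad\gamma=4^{-\bar s}.$$

Then $k\ge n$ and $\gamma M\le384\kappa$.

**Copies and Points.** Draw independent uniform $\beta\in[1/64,1/32]$ and $\xi\in(0,1]$. The level of a threshold $\tau$ in cloudlet $i$ at slot $t$ is the largest $l$ with $u_{ilt}\ge\tau$, or $-1$ if there is none. The *baseline* $b_{it}$ is the level of $\beta$.

Each cloudlet has $M$ *copies*, with thresholds $(q-1+\xi)/M$ for $q=1,\dots,M$. We order all copies by cloudlet and then by $q$. The number of copies of $i$ at level at least $l$ has mean $Mu_{ilt}$ and always exceeds $Mu_{ilt}-1$. A copy is *free* if its level exceeds the baseline.

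A level $l\ge1$ is *cheap* if $c_i^sm_{il}\le c_i^b$. If $i$ has a cheap level, let $\hat m_i$ be the server count of the highest one. By (2), $\hat m_i$ is between half of $\min\{C_i,c_i^b/c_i^s\}$ and that minimum. The copies generate three changing sets of *points*:

| Set | Copies of cloudlet $i$ that it contains | Size | Weight |
|---|---|---|---|
| $\mathcal B$ | those at a cheap level $l$, if $b_{it}=-1$ | $A_{il}$ | $c_i^sm_{il}$ |
| $\mathcal A$ | all other free copies at a level $l\ge1$ | $A_{il}$ | $c_i^sm_{il}$ |
| $\mathcal C$ | those at any level $\ge0$, if $b_{it}=-1$ and $i$ has a cheap level | $a_i\hat m_i$ | $c_i^b$ |

An *update* inserts or deletes one point. In $\mathcal A$ and $\mathcal B$, a change of level counts as a deletion and an insertion. Within a slot, updates are processed in a fixed order, deletions first.

A point has *size class* $\sigma=\lfloor\log\text{size}\rfloor$ and *weight class* $\omega=\lfloor\log\text{weight}\rfloor$. The ratio of weight to size varies by at most a factor $\Delta^2$ in $\mathcal A$ and $2\Delta^2$ in $\mathcal C$. Hence in each of these sets, $\omega-\sigma$ lies in a fixed range of $K$ consecutive integers.

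**Windows.** For each of the three sets, every copy tosses $\bar s$ independent coins, each showing heads with probability $1/4$. The coins are never tossed again. A copy, or its point, is *$s$-visible* if its first $\bar s-s$ coins show heads. This has probability $4^s\gamma$.

A *list* is a subset of one of the three sets, in the order of the copies. For $1\le s\le\bar s$, an *$s$-window* consists of $k_s$ points that are consecutive among the $s$-visible points of the list. It *fails* if fewer than $k_{s-1}$ of them are $(s-1)$-visible.

Condition on everything except coin number $\bar s-s+1$ of the copies for this set. Since $k_s/4-k_{s-1}=\kappa3^{s-1}/4$, Hoeffding's inequality gives

$$\Pr[\text{a given $s$-window fails}]\le\exp\big(-\kappa(9/4)^{s-1}/64\big)\le\exp(-\kappa s/64).\tag{6}$$

**Nets.** Let $\mathcal P\in\{\mathcal A,\mathcal C\}$, and let $\mathcal F$ be a family of at most $K^2$ sets of cloudlets. Take $F\in\mathcal F$ and integers $\sigma,\omega$ with $\omega-\sigma$ in the range for $\mathcal P$. The list $\mathcal P(F,\sigma,\omega)$ consists of the points in $F$ of size class at least $\sigma$ and weight class at least $\omega$.

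In every failed window of this list, *mark* the first point of weight class exactly $\omega$, if there is one. Define $\mathrm{Net}(\mathcal P,\mathcal F)$ as the set of points that are 0-visible or currently marked.

**Anchors and Calls.** Put $\alpha_i=\lfloor\log a_i\rfloor$, $\nu_i=\lfloor\log c_i^s\rfloor$, and $\sigma_0=\min_i\alpha_i$. For integers $\sigma\ge\sigma_0$ define

$$\omega(i,\sigma)=\nu_i+(\sigma-\alpha_i)^+.$$

This is roughly the logarithm of the cost of switching on capacity $2^\sigma$ inside cloudlet $i$. Let $\mathcal F_0$ consist of the nonempty sets of the form

$$\{i:\omega(i,\sigma)\le\omega\}=\{i:\nu_i\le\omega,\ \nu_i-\alpha_i\le\omega-\sigma\}.$$

Each of $\nu_i$ and $\nu_i-\alpha_i$ takes at most $K$ values, so $|\mathcal F_0|\le K^2$.

An *anchor* is a cloudlet holding a point of $\mathrm{Net}(\mathcal C,\mathcal F_0)$. It is a *$(\sigma,\omega)$-anchor* if $a_i\hat m_i\ge2^\sigma$ and $\omega(i,\sigma)=\omega$. Let $\mathcal B(\sigma,\omega)$ list the points of $\mathcal B$ of size class at least $\sigma$ in cloudlets with $\omega(i,\sigma)\ge\omega$.

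For each $\sigma$, $\omega$, and $s$, merge the $(\sigma,\omega)$-anchors with the $s$-visible points of this list, placing each anchor just before the copies of its cloudlet. Read the merged order in either direction. A *pair* is an anchor together with an $s$-window of the list whose first point comes immediately after that anchor. The anchor is *$\sigma$-called* if it belongs to such a pair with a failed window.

**Algorithms.** The tree, $\beta$, $\xi$, and all coins are drawn independently before the first slot.

> **Algorithm 1: Online algorithm, $\forall t$**
> 1. Solve (4).
> 2. Update the baselines, points, nets, anchors, and calls.
> 3. Set the level of every cloudlet by Algorithm 2.
> 4. Distribute the workload with minimum delay over the resulting capacities.

> **Algorithm 2: Rounding, $\forall t$.** Cloudlet $i$ takes the highest of these levels:
> 1. its baseline;
> 2. the levels of its points in $\mathrm{Net}(\mathcal A,\{\mathcal I\})$;
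> 3. the levels of its copies that are 0-visible under the coins for $\mathcal B$, whether or not they currently belong to $\mathcal B$;
> 4. level 0, if it is an anchor;
> 5. the lowest level of capacity at least $2^\sigma$, for each $\sigma$ for which it is $\sigma$-called.

## IV. Performance Analysis

Define the fractional operational, switching, and total costs by

$$\Pi=\sum_t\langle\pi_t,u_t\rangle,\qquad V=\sum_{t,e}w_e(u_{et}-u_{e,t-1})^+,\qquad\mathsf F=\Lambda\Pi+V+\sum_{t,v}\eta_v\theta_{vt}.$$

We prove the chain

$$\mathsf E[\text{cost}]\ \le\ O(\kappa)\,\mathsf E[\mathsf F]+\mathsf D^*\ \le\ O(\kappa)\big(\Lambda\mathsf O^*+\log(2n)(\mathsf S^*+\mathsf D^*)\big).\tag{7}$$

Part A gives the second inequality, and Part B gives the first.

### A. Competitive Ratio of the Fractional Solution

Let $\mathrm{Def}(y)$ be the sum, over all slots and non-root nodes $v$, of $\eta_v$ times the deficit of $v$.

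**Lemma 1.** *If the root never has a deficit under $y$, the workload can be distributed with total delay at most $\mathrm{Def}(y)+\mathsf D^*$. Moreover, $\mathsf E\,\mathrm{Def}(y^*)\le O(\log2n)\mathsf D^*$.*

*Proof.* Under $d'$, a unit of moved workload pays $\eta_v$ for each node $v$ that it leaves. At least the deficit must leave $v$. Serving as much as possible inside each node, from the leaves upward, attains all these bounds at once. Thus $\mathrm{Def}(y)$ is the minimum $d'$-delay of the moved workload.

Moving the workload to the nearest cloudlets costs at most $\mathsf D^*$. Together with $d\le d'$ and the triangle inequality, this gives the first claim. If $i'$ is the cloudlet nearest to $j$, then $d(i,i')\le2d_{ij}$. So the offline solution serves the moved workload with $d$-delay at most $2\mathsf D^*$, which gives the second claim. □

**Lemma 2.** *There are feasible solutions $(u_t^*,\theta_t^*)$ of (4), with $u_0^*=0$, such that*

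$$\sum_t\langle\pi_t,u_t^*\rangle\le2\mathsf O^*,\qquad\sum_{t,e}w_e(u^*_{et}-u^*_{e,t-1})^+\le2\mathsf S^*,\qquad\sum_{t,v}\eta_v\theta^*_{vt}=\mathrm{Def}(y^*).$$

*Proof.* Let $\theta^*_{vt}$ be the deficit under $y^*$. If $z^*_{it}=0$, put $X_i=-1$. Otherwise let $X_i\ge0$ be supported on at most two adjacent levels, with mean server count $\min\{C_i,2y^*_{it}\}$. Let $u^*_t$ describe these levels. The mean is a monotone 2-Lipschitz function of $y^*_{it}$, and every $u^*_{ilt}$ with $l\ge1$ is monotone in the mean. This gives both cost bounds.

By (2), $X_i$ always provides at least $y^*_{it}$ servers. Hence $\sum_{i\in v}(A_{iX_i}-A_{ib_i})^+\ge r^{vb}-\theta^*_{vt}$ for every outcome. This remains true when each term is truncated at $r^{vb}$. Feasibility follows from (3). □

**Lemma 3.** *$u_t\le\mathbf1$ for all $t$.*

*Proof.* Assume $u_{t-1}\le\mathbf1$ and put $\bar u=\min\{u_t,\mathbf1\}$. If $\bar u\ne u_t$, then $(\bar u,\theta_t)$ has a strictly smaller objective. It therefore suffices to show that this pair is feasible.

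Fix $(v,b)$ and write $r=r^{vb}$. Let $b_i'$ be the maximum of $b_i$ and all $l$ with $u_{ilt}\ge1$. Put $D_i=A_{ib_i'}-A_{ib_i}$ and $r'=r-\sum_{i\in v}D_i$. Under $\bar u$,

$$(A_{iX_i}-A_{ib_i})^+=D_i+(A_{iX_i}-A_{ib'_i})^+.$$

If $r'\le0$, then $\langle g^{vb},\bar u\rangle\ge\sum_i\min\{r,D_i\}\ge r$. Otherwise $\min\{r,D_i+Y\}\ge D_i+\min\{r',Y\}$ for all $Y\ge0$, so

$$\langle g^{vb},\bar u\rangle\ge r-r'+\langle g^{vb'},\bar u\rangle=r-r'+\langle g^{vb'},u_t\rangle\ge r-\theta_{vt}.$$

The equality holds because $\bar u$ and $u_t$ agree above $b'$. □

**Theorem 1.** *$\mathsf E[\mathsf F]\le O\big(\Lambda\mathsf O^*+\log(2n)(\mathsf S^*+\mathsf D^*)\big)$.*

*Proof.* Let $\mu^{vb}\ge0$ be optimal multipliers of the covering constraints of (4) at slot $t$. Put

$$\psi_{et}=w_e\ln\frac{u_{et}+\delta}{u_{e,t-1}+\delta},\qquad G_t=\Lambda\pi_t+\psi_t-\sum_{v,b}\mu^{vb}g^{vb},\qquad R_t=\sum_{v,b}\mu^{vb}r^{vb}.$$

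The constraints are linear, so the Karush–Kuhn–Tucker conditions hold:

- $\langle G_t,u\rangle\ge0$ for all $u\in\mathcal K$, with equality at $u_t$.
- $\sum_b\mu^{vb}\le\eta_v$ for every non-root $v$, with equality if $\theta_{vt}>0$.
- $\mu^{vb}>0$ only for tight constraints.

**Step 1: Bounding the dual value.** From $\langle G_t,u_t^*\rangle\ge0$ we get

$$R_t\le\Lambda\langle\pi_t,u_t^*\rangle+\sum_v\eta_v\theta^*_{vt}+\langle\psi_t,u_t^*\rangle.$$

Write $\psi_{et}=w_e(\phi_{e,t-1}-\phi_{et})$, where $\phi_{et}=\ln\frac{1+\delta}{u_{et}+\delta}$ lies in $[0,\ln(n+1)]$ by Lemma 3. Summation by parts gives

$$\sum_t\langle\psi_t,u_t^*\rangle\le\sum_{t,e}w_e\phi_{e,t-1}(u^*_{et}-u^*_{e,t-1})\le2\ln(n+1)\mathsf S^*.$$

Thus $\sum_tR_t\le2\Lambda\mathsf O^*+\mathrm{Def}(y^*)+2\ln(n+1)\mathsf S^*$.

**Step 2: Bounding the operational cost and the penalties.** Complementary slackness and $\langle G_t,u_t\rangle=0$ give

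$$\Lambda\langle\pi_t,u_t\rangle+\sum_v\eta_v\theta_{vt}=R_t-\langle\psi_t,u_t\rangle.$$

Also $u_{et}\psi_{et}\ge w_e\int_{u_{e,t-1}}^{u_{et}}\frac{\tau}{\tau+\delta}\,d\tau$. These integrals telescope to a nonnegative number. Hence $\Lambda\Pi+\sum_{t,v}\eta_v\theta_{vt}\le\sum_tR_t$.

**Step 3: Bounding the switching cost.** Put $\zeta_e=u_{et}+\delta$ if $u_{et}>u_{e,t-1}$, and $\zeta_e=0$ otherwise. If $u_{ilt}=u_{i,l+1,t}$ and the former has increased, then so has the latter. Increased coordinates are also positive. Thus subtracting a small multiple of $\zeta$ from $u_t$ keeps it in $\mathcal K$, and $\langle G_t,\zeta\rangle\le0$. Using $p-q\le p\ln(p/q)$, tightness, and (3),

$$\sum_ew_e(u_{et}-u_{e,t-1})^+\le\langle\psi_t,\zeta\rangle\le\sum_{v,b}\mu^{vb}\langle g^{vb},u_t+\delta\mathbf1\rangle\le2R_t.$$

Therefore $\mathsf F\le3\sum_tR_t$. Take expectations and apply Lemma 1. □

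### B. Integrality Gap

In this part the tree is fixed, and hence so is the fractional solution.

**Lemma 4.** *The expected total weight of all updates to $\mathcal A$, $\mathcal B$, and $\mathcal C$ is $O(MV)$.*

*Proof.* The sets start empty, so it suffices to count insertions. An insertion into $\mathcal A$ or $\mathcal B$ at level $l$ has one of three causes.

- The copy has changed level. Then $u_{il}$ or $u_{i,l+1}$ has crossed its threshold.
- The copy has kept its level and become free. Then $u_{il}$ has crossed $\beta$.
- The copy has kept its level and moved between $\mathcal A$ and $\mathcal B$. Then $u_{i0}$ has crossed $\beta$, and $l$ is cheap.

An insertion into $\mathcal C$ requires $u_{i0}$ to cross $\beta$ or the threshold of the copy. In every case, by (2) or by cheapness, the inserted weight is at most $3w_e$, where $u_e$ is the crossing coordinate.

A change of magnitude $\tau$ in $u_e$ crosses $M\tau$ copy thresholds in expectation. It crosses $\beta$ with probability at most $64\tau$, which affects at most $M$ copies. Finally, $\sum_{t,e}w_e|u_{et}-u_{e,t-1}|\le2V$. □

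**Lemma 5.** *Read $k$ consecutive points of a list in either direction. Either one of them is 0-visible, or, for some $s$, the first $k_s$ of them that are $s$-visible form a failed window.*

*Proof.* All $k=k_{\bar s}$ points are $\bar s$-visible. If at least $k_s$ are $s$-visible and the first $k_s$ of those do not fail, then at least $k_{s-1}$ are $(s-1)$-visible. Descend to $k_0\ge1$. □

**Lemma 6.** *Condition on $\beta$ and $\xi$. Then $\mathrm{Net}(\mathcal P,\mathcal F)$ has the following properties.*

1. *Let $I$ be an interval and $F\in\mathcal F$. If $I\cap F$ holds at least $k$ points of size class at least $\sigma$, then it holds such a point of the net.*
2. *At any slot, each point is in the net with probability at most $2\gamma$.*
3. *The expected total weight of entries into the net is at most $5\gamma$ times the total weight of updates.*

*Proof.* (1) Apply Lemma 5, inside $I$, to the list of points in $F$ of size class at least $\sigma$. We obtain a 0-visible point or a failed window $W$.

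In the second case, let $\sigma'$ and $\omega$ be the least size class and least weight class in $W$. A point attaining $\sigma'$ shows that $\omega-\sigma'$ is not above the permitted range. A point attaining $\omega$ shows that it is not below. Now $\mathcal P(F,\sigma',\omega)$ is a sublist containing $W$. So $W$ is a failed window there too, and one of its points is marked.

(2) A point can be marked only in the at most $K^3$ lists whose $\omega$ equals its weight class. It is $s$-visible with probability $4^s\gamma$, and it then lies in at most $k_s$ of the $s$-windows of each list. By (5) and (6), it is marked with probability at most $K^3\varepsilon\gamma\le\gamma$. It is 0-visible with probability $\gamma$.

(3) The coins are fixed, so a point becomes marked only when a failed window is created. An update of weight $w$ changes only lists with $2^\omega\le w$. If the updated point is $s$-visible, it creates at most $k_s$ new $s$-windows in each such list, and otherwise it creates none. A mark in that list has weight below $2^{\omega+1}$. The expected newly marked weight is therefore at most

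$$K^3\varepsilon\gamma\sum_{\omega:\,2^\omega\le w}2^{\omega+1}\le4\gamma w.$$

The inserted point itself may be 0-visible, which adds $\gamma w$. □

**Lemma 7.** *Let $\sigma\ge\sigma_0$. Suppose an interval $I$ holds at least $5k$ free copies whose levels have capacity at least $2^\sigma$. Then Algorithm 2 puts some cloudlet of $I$ above its baseline, at capacity at least $2^\sigma$.*

*Proof.* If $k$ of these copies belong to $\mathcal A$, use Lemma 6(1) and rule 2. Otherwise at least $4k$ belong to $\mathcal B$. Let $\omega^*$ be a median of their values $\omega(i,\sigma)$.

At least $2k$ of them lie in $F=\{i:\omega(i,\sigma)\le\omega^*\}$. The same copies are points of $\mathcal C$ of size class at least $\sigma$. By Lemma 6(1), $I$ contains a $(\sigma,\omega)$-anchor for some $\omega\le\omega^*$.

At least $2k$ of the copies have $\omega(i,\sigma)\ge\omega^*$, and so belong to $\mathcal B(\sigma,\omega)$. Hence, on one side of the anchor, the nearest $k$ points of this list all lie in $I$. Apply Lemma 5 to them, reading away from the anchor.

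If one is 0-visible, rule 3 applies. Otherwise there is a failed $s$-window that is separated from the anchor, in the merged order, only by other anchors. The anchor adjacent to this window lies in $I$ and is $\sigma$-called. Every anchor has baseline $-1$, so rule 5 gives the claim. □

**Lemma 8.** *For every outcome of the randomness, the deficit of each node $v$ at slot $t$ is at most $2\theta_{vt}$. In particular, Algorithm 1 is always feasible.*

*Proof.* Let $b$ be the vector of baselines and $r=\lambda_{vt}-\sum_{i\in v}A_{ib_i}$. The deficit is at most $r^+$, so assume $r>2\theta_{vt}$. For $\tau\in(0,r]$, put $f_i(\tau)=\Pr[A_{iX_i}-A_{ib_i}\ge\tau]$, where $X_i$ is described by $u_t$. Then $f_i(\tau)<\beta\le1/32$. By (3) and (4),

$$\int_0^r\sum_{i\in v}f_i(\tau)\,d\tau\ge r-\theta_{vt}>r/2.$$

Fix $\tau$. Scan $v$ from left to right, closing an interval whenever its sum of $f_i(\tau)$ reaches $1/32$. Each closed interval has sum below $1/16$, and the remainder has sum below $1/32$. Thus at least $16\sum_if_i(\tau)-1/2$ intervals are closed.

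Each closed interval holds at least $M/32-n\ge5k$ free copies of capacity at least $\tau$. Apply Lemma 7 with $\sigma=\max\{\lfloor\log\tau\rfloor,\sigma_0\}$. Some cloudlet of the interval is above its baseline, at capacity greater than $\tau/2$. By (2), its capacity exceeds its baseline capacity by more than $\tau/6$.

Integrating over $\tau$, the total capacity above the baselines in $v$ is at least

$$\frac16\int_0^r\Big(16\sum_if_i(\tau)-\frac12\Big)d\tau\ge\frac{8r-r/2}6>r.$$

So the deficit is zero. Feasibility follows from $\theta_{{\rm root},t}=0$. □

**Theorem 2.** *Given the tree, the expected cost of Algorithm 1 is at most $O(\kappa)\mathsf F+\mathsf D^*$.*

*Proof.* By Lemmas 1 and 8, the delay is at most $2\sum_{t,v}\eta_v\theta_{vt}+\mathsf D^*$. A step $(i,l)$ is on exactly when some rule asks for it. We may therefore bound the other costs rule by rule.

**Step 1: Rules 1 to 4.** Rule 1 costs at most $64(\Pi+V)$ in expectation, and rule 3 at most $\gamma M(\Pi+V)$.

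By Lemma 6(2), rule 2 asks for step $(i,l)$ with probability at most $2\gamma Mu_{ilt}$. Likewise, $i$ is an anchor with probability at most $2\gamma Mu_{i0t}$. The expected operational cost of rules 2 and 4 is thus $O(\kappa)\Pi$.

A point of $\mathcal A$ at a cheap level exists only while rule 1 keeps its cloudlet on, so it is charged only for its servers. Any other point of $\mathcal A$ has weight above $c_i^b$. Hence each entry into either net causes switching cost at most twice its weight. By Lemmas 4 and 6(3), these entries have expected total weight $O(\gamma MV)=O(\kappa)V$.

**Step 2: The operational cost of calls.** Rule 4 keeps anchors on, so rule 5 adds only servers. By (2), a $\sigma$-call at $i$ asks for at most $2\cdot2^{(\sigma-\alpha_i)^+}$ servers. For every $m\ge1$,

$$\sum_{\sigma_0\le\sigma\le\log(a_im)}2^{(\sigma-\alpha_i)^+}\le(\alpha_i-\sigma_0)+4m\le2Km.\tag{8}$$

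Condition on everything except the coins for $\mathcal B$. This fixes the anchors. For each $\sigma$, $s$, and direction, an anchor belongs to at most one pair. By (6), it is $\sigma$-called with probability at most $2\varepsilon$.

By (8), the expected number of called servers at anchor $i$ is at most $8\varepsilon K\hat m_i$. By (1) and (5), their expected price is at most $8\varepsilon K\rho\,p^b_{it}\le8\Lambda p^b_{it}$. Multiplying by the probability of being an anchor and summing gives $O(\kappa)\Lambda\Pi$.

**Step 3: The switching cost of calls.** Keep the same conditioning. Within each slot, process the updates to $\mathcal B$ and the changes of anchors one at a time. A call can begin only when a pair with a failed window is created. In the list $\mathcal B(\sigma,\omega)$, such a call costs at most $4\cdot2^\omega$.

Consider an update to a point of $\mathcal B$ with $m$ servers in cloudlet $i$. It affects only lists with $2^\sigma\le a_im$ and $\omega\le\omega(i,\sigma)$. It affects stage $s$ only if the point is $s$-visible, and it then creates at most $k_s$ pairs per list and direction. Indeed, an insertion creates at most $k_s$ windows and gives no old window a new adjacent anchor. A deletion creates at most $k_s-1$ windows and gives at most one old window a new adjacent anchor. By (5), (6), and (8), the expected cost is at most

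$$\sum_\sigma\sum_{\omega\le\omega(i,\sigma)}2\varepsilon\gamma\cdot4\cdot2^\omega\le32\varepsilon K\gamma\,c_i^sm\le32\gamma\,c_i^sm.$$

By Lemma 4, these costs total $O(\kappa)V$ in expectation.

Now let $i$ become, or cease to be, an anchor. For each $\sigma$ with $2^\sigma\le a_i\hat m_i$, this affects only $\omega=\omega(i,\sigma)$. It creates at most one pair for each $s$ and direction. The expected cost is at most

$$\sum_\sigma2\varepsilon\cdot4\cdot2^{\omega(i,\sigma)}\le16\varepsilon Kc_i^s\hat m_i\le16c_i^b.$$

The changes of anchors, weighted by $c_i^b$, total at most twice the weight of entries into $\mathrm{Net}(\mathcal C,\mathcal F_0)$. By Step 1, this is $O(\kappa)V$ in expectation. □

### C. Overall Guarantee

Theorems 1 and 2 establish (7), which we restate as the main result.

**Theorem 3.** *Suppose the delays are metric and (1) holds for a known $\rho$. For every $\Lambda\ge1$, Algorithm 1 is always feasible and has expected cost at most*

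$$O\big(\log(2+\log\Delta+\rho/\Lambda)\big)\cdot\big(\Lambda\mathsf O^*+\log(2n)(\mathsf S^*+\mathsf D^*)\big).$$

*For $n\ge2$ and $\Lambda=\log2n$, it is $O(\log n\cdot\log(2+\log\Delta+\rho/\log n))$-competitive.*

**More Granularities.** Now let each cloudlet be any finite set of components, such as rooms, racks, and servers. A component has a positive integer switching cost, a nonnegative integer capacity, and a time-varying nonnegative price. It can be on only while its prerequisites are on. One *base* component is a prerequisite of all the others, and their total price is at most $\rho$ times its price, where $\rho\ge1$.

**Corollary 1.** *Let $N\ge4$ bound $n$, the total switching cost of each cloudlet, and the total capacity of each cloudlet. For metric delays there is an $O(\rho\log N\log\log N)$-competitive algorithm, whatever the number of granularities.*

*Proof.* Let $J=\lceil\log N\rceil$. For each cloudlet and each $0\le j\le J$, choose a valid configuration of maximum capacity among those of switching cost at most $2^j$. Let $Z_j$ be the union of the choices up to $j$, and $Z_{-1}=\varnothing$. Then $Z_j$ is valid and has switching cost at most $2^{j+1}$.

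Whenever $Z_j$ has more capacity than $Z_{j-1}$, create a co-located virtual cloudlet with one server whose capacity is the difference. Give it $c^s=c^b=2^j$, and set both its prices equal to the base price. The virtual instance has at most $n(J+1)$ cloudlets, price parameter 1, and $\Delta\le2N$.

Run Theorem 3 on it with $\Lambda=1$. In each real cloudlet, use $Z_j$ for the largest $j$ whose virtual server is on, or $Z_{-1}$ if there is none. This provides at least the virtual capacity, at no more than $2\rho$ times the virtual cost.

Consider a maximal period during which the offline solution keeps a base component on. If it has spent $c$ on switching in that cloudlet so far in the period, run the virtual cloudlets with $j\le\min\{J,\lceil\log c\rceil\}$. They provide at least its capacity. This virtual solution has delay at most $\mathsf D^*$, switching cost at most $8\mathsf S^*$, and operational cost at most $2(J+1)\mathsf O^*$. Theorem 3 gives the claim. □

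## V. Lower Bound

### A. Hard Request Sequences

In the *hitting game*, a form of online set cover, subsets of a finite set of items are requested one by one. The player must own an item of each request, and it buys items permanently at unit cost. The lower bound of Levin [8] for this game loses doubly logarithmic factors. When $\rho$ is polylogarithmic in $n$, these factors are as large as the effect we want to measure. We therefore give a direct construction, using the two-server retrieval scheme of Chor et al. [9].

**Lemma 9.** *There is a constant $\ell_0$ such that, for all integers $h\ge\ell\ge\ell_0$, there is a distribution over request sequences with the following properties. There are at most $2^{3h}$ items and at most $h4^\ell$ requests. For a fixed number $H$, some $H$ items hit all the requests. Every online player buys at least $h\ell H/8$ items in expectation.*

*Proof.* **Step 1: The items.** Put $q=\lceil\ell^{2/3}\rceil$, $G=\mathbb F_2^{\lceil2\log\ell\rceil}$, $U=(\mathbb F_2^q)^3$, and $H=|U|$. Draw $\lceil h\ell/q^3\rceil$ independent uniform arrays in $G^{q\times q\times q}$. An array $X$ defines a trilinear map $f:U\to G$ by

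$$f(v^1,v^2,v^3)=\sum_{i_1,i_2,i_3}X_{i_1i_2i_3}\,v^1_{i_1}v^2_{i_2}v^3_{i_3}.$$

The *label* $\chi_v$ of $v\in U$ records, for every array, the values of $f$ at $v$ and at its $3q$ Hamming neighbors. It has $O(h\ell^{-1/3}\log\ell)$ bits. For large $\ell_0$, both this number and $3q$ are at most $h$.

An item is a triple $(v,\chi,y)$, where $v\in U$, $\chi$ is any string of the length of a label, and $y\in\{0,1\}^h$. Draw $\bar y\in\{0,1\}^h$ uniformly. The hidden solution is $\{(v,\chi_v,\bar y):v\in U\}$.

Fix an array entry $c=X_{i_1i_2i_3}$, and let $e_1,e_2,e_3\in U$ be the three corresponding unit vectors. Match each $v$ with $v'=v+e_1+e_2+e_3$. By trilinearity, $c$ is the sum of $f$ over the eight points of $v+\mathrm{span}(e_1,e_2,e_3)$. Four of these points are within distance one of $v$, and the other four are within distance one of $v'$. Hence there is a function $\varphi$, which adds four coordinates of a label and depends only on the position of the entry, such that

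$$\varphi(\chi_v)=\varphi(\chi_{v'})+c.\tag{9}$$

**Step 2: The requests.** There are phases $t=0,\dots,h-1$. An item is *live* in phase $t$ if its $y$ agrees with $\bar y$ in the first $t$ bits. Each phase has $\ell$ rounds, and each round uses a new array entry $c$, in a fixed order.

In a round, make $2^{\ell+1}$ requests for each of the $H/2$ matched pairs $(v,v')$. For each request, draw an independent uniform subset $Z\subseteq G$. The request consists of the live items $(v,\chi,y)$ with $\varphi(\chi)\in Z$ and the live items $(v',\chi,y)$ with $\varphi(\chi)+c\notin Z$.

By (9), the hidden solution hits every request. The number of requests is $h\ell2^{3q+\ell}$, which is at most $h4^\ell$ for large $\ell_0$.

**Step 3: The purchases.** Fix a deterministic player, and let $B$ be its expected number of purchases. At the start of a round, call a matched pair *sparse* if the player owns at most $\ell$ live items at its two vertices.

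The new entry $c$ is uniform and independent of the past. For a sparse pair, consider the values $\varphi(\chi)$ of the owned live items at $v$, and the values $\varphi(\chi)+c$ of those at $v'$. These two sets intersect with probability at most $(\ell/2)^2/|G|\le1/4$. If they are disjoint, each request for the pair independently misses all items owned at the start of the round with probability at least $2^{-\ell}$. Thus the player buys an item at $v$ or $v'$ during the round with probability at least $\frac34(1-\exp(-2))>\frac12$.

Unrevealed bits of $\bar y$ are uniform. So a purchased item is live for at most two phases in expectation, counting the phase of its purchase. The expected number of owned live items, summed over the starts of all rounds, is therefore at most $2\ell B$. The expected total number of non-sparse pairs is then at most $2B$. It follows that

$$B\ge\tfrac12\big(h\ell H/2-2B\big),$$

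and so $B\ge h\ell H/8$. Averaging extends the bound to randomized players. □

### B. Reduction to Cloudlet Control

**Theorem 4.** *For all $n\ge2$ and $\rho\ge1$, every randomized online algorithm has competitive ratio*

$$\Omega\big(\log n\cdot\min\{\log n,\ \log(2+\rho/\log n)\}\big).$$

*This holds even with identical single-server cloudlets, one access point, and zero delays. Hence, for metric delays, $\Delta=O(1)$, and $\rho\le n^{O(1)}$, the optimal ratio is $\Theta(\log n\cdot\log(2+\rho/\log n))$.*

*Proof.* Take a hitting game with $T$ requests and a hidden solution of size $H$. Pad it to $n$ items with items that are never requested. Make each item a cloudlet with $C_i=a_i=c_i^b=1$ and $c_i^s=1/T$.

A request $Y$ becomes a slot with workload 1. Both prices are zero inside $Y$. Outside $Y$, set $p^s=1$ and $p^b=1/\rho$. After the game, add a reset slot with no workload and all prices equal to 1. Condition (1) holds throughout. Repeat the construction independently many times.

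In each repetition, the offline solution keeps the hidden cloudlets on until the reset and runs one server inside each request. It pays at most $H+1+HT/\rho$. The last term is absent if every request contains the whole hidden solution.

An online controller yields a player. The player buys every cloudlet that is on in some request slot. If the controller runs no server in $Y$, the player also buys an arbitrary item of $Y$. Each purchase is paid for by a switch-on, by a cloudlet price in the preceding reset, or by a server price outside $Y$. So the controller's total cost is at least the total number of purchases. Repetition makes any additive constant irrelevant.

We may assume that $n$ is large. Put $h=\lfloor\frac13\log n\rfloor$ and $\ell=\min\{h,\lfloor\log_4(\rho/h)\rfloor\}$. If $\ell\ge\ell_0$, use Lemma 9. Then $T\le\rho$, the offline cost is at most $3H$ per repetition, and the ratio is at least $h\ell/24$.

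Otherwise $\rho=O(\log n)$, and a bound of $\Omega(h)$ suffices. Use the items $\{0,1\}^h$ and one uniform hidden item. For $t=0,\dots,h-1$, request the items agreeing with it in the first $t$ bits. A purchase serves at most two requests in expectation, so the player buys at least $h/2$ items in expectation. The offline cost is at most 2. □

**Non-Metric Delays.** Give every subset $Y$ its own access point, with delay 0 to $Y$ and delay 1 elsewhere. Present a request as one unit of workload at its access point, with zero prices outside the reset slots. The same proof, with $\ell=h$, gives a ratio of $\Omega(\log^2n)$ at $\rho=\Delta=1$. Thus Theorem 3 fails without the triangle inequality.

## VI. Related Work

Several works control servers with switching costs. Lin et al. [12] treated a single homogeneous pool. Albers and Quedenfeld [13] treated heterogeneous servers with convex operating costs and obtained ratios linear in the number of types. Jiao et al. [1] introduced the problem studied here. Their guarantee does not assume metric delays, but it depends polynomially on capacities and price ratios.

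Our fractional analysis follows Buchbinder, Chen, and Naor [2]. Knapsack-cover inequalities are due to Carr et al. [3] and were used online for generalized caching [14]. Building on positive body chasing [15], Buchbinder, Levin, and Yang [16] studied uncapacitated facility location with unit recourse costs and a per-slot approximation requirement. Their rounding loses the logarithm of the aspect ratio. Cygan et al. [17] used tree embeddings for online capacitated facility location with deletions. These facility location models have neither nested switching costs nor time-varying prices.

Repeated subsampling with forced repairs is due to Varadarajan [5] and Chan et al. [6]. Reducing knapsack-cover constraints to covering with size priorities appears in [7], [18]. Bhore, Gupta, and Kumar [19] round online weighted hitting sets of low shallow-cell complexity with loss $O(\log\log n)$, when purchases are permanent. Our additions are the weight-ordered windows, which give constant loss under both insertions and deletions for comparable hardware, and the anchors, which handle the second granularity.

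Korman [11] proved a computational lower bound for randomized online set cover. Doron-Arad and Naor [20] and Levin [8] proved information-theoretic ones. Lemma 9 combines the halving device used in [11], random partitions in the style of Lund and Yannakakis [10], and the retrieval scheme of [9].

## VII. Conclusion

For metric delays, comparable per-server hardware, and polynomially bounded $\rho$, the optimal randomized competitive ratio of multiple granularity cloudlet control is $\Theta(\log n\cdot\log(2+\rho/\log n))$, whatever the horizon and the capacities. Two questions remain open. We do not know whether the doubly logarithmic dependence on $\Delta$ is necessary. Program (4) also has exponentially many constraints, and we have not shown that the optimal ratio is attainable in polynomial time.
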